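\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[inline]{enumitem}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\Refine}{\textsc{Refine}}

\begin{document}
\title{Strongly Pigou-Dalton Optimums for Divisible and Mixed Items under Binary Submodular Valuations: Stable Lotteries \& a Mediant Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strongly Pigou-Dalton Optimums for Divisible and Mixed Items}
\institute{}
\maketitle

\begin{abstract}
We consider allocations of $m$ unit-size items to $n$ agents with binary submodular valuations that maximize the sum of utilities and, subject to this, minimize a strongly Pigou-Dalton (SPD) criterion of inequality. For indivisible items, the optimums of a symmetric SPD criterion are known to be the \emph{stable} allocations. We prove that, whichever items are divisible, and even if divisibility depends on the agent, every optimum of every SPD criterion is a lottery over stable allocations. Hence all these optimums share one layer structure, and their profiles are within Chebyshev distance $1$ of each other.

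When all items are divisible, we compute an exact optimum by a deterministic combinatorial algorithm with $\tO(m^{3/2}+nm+n^2)$ value queries. It starts from a stable allocation, adds solutions along the Stern--Brocot tree, and needs fewer than $n$ further augmentations. For binary additive valuations with indivisible items and a fixed number of types of divisible items, we compute in polynomial time one list that contains an optimum of every symmetric SPD criterion.
\end{abstract}

\section{Introduction}
Leximin, Nash welfare and the Gini index generally select different allocations. Under binary valuations on indivisible items they agree, and so does every symmetric criterion that strictly rewards a transfer from a richer agent to a poorer one \cite{BCIZ}. Criteria with this transfer property are called \emph{strongly Pigou-Dalton} (SPD).

The main theorem of Zhu, Jin, Luo and Cao \cite{ZJLC} identifies these common optimums, for binary additive valuations, with the \emph{stable} allocations, and finds one in $O(m^2n)$ time. They also exhibit a layer structure and use it to solve the case of divisible items in $O(m^2n^5)$ time. Their treatment stops at two places. Binary submodular valuations are considered only with indivisible items, and without layers. For a mixture of divisible and indivisible items, they give an example in which the criteria disagree.

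We continue from both places and study three scenarios.
\begin{description}
\item[MIX-SUB.] Binary submodular valuations, where each agent may regard any subset of the items as divisible. This contains all the scenarios of \cite{ZJLC}.
\item[DIV-SUB.] Binary submodular valuations and divisible items.
\item[MIX-ADD.] Binary additive valuations, where each item is divisible for all agents or for none.
\end{description}

Items have unit size, and criteria are optimized over the allocations of maximum utilitarian social welfare. Our results are as follows (see Table~\ref{tab}).
\begin{enumerate}[label=(\alph*)]
\item In MIX-SUB, every optimum of an SPD criterion, symmetric or not, is a lottery over stable allocations (Theorem~\ref{thm:main}). Each agent's utility lies between the floor and the ceiling of her utility in the divisible optimum. Thus changing both the criterion and the set of divisible items changes no utility by more than $1$. All these optimums respect one layer partition of agents and items (Corollary~\ref{cor:layers}).
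\item In DIV-SUB, a stable allocation can be turned into an exact optimum with $O(n^2+nm\log m)$ value queries. From scratch, $\tO(m^{3/2}+nm+n^2)$ queries suffice (Theorem~\ref{thm:div}). For $n\le\sqrt m$ this matches, up to logarithms, Terao's bound \cite{Terao} for merely maximizing the sum of utilities.
\item In MIX-ADD with a fixed number of types of divisible items, a list containing an optimum of every symmetric SPD criterion can be computed in polynomial time (Theorem~\ref{thm:list}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{llcl}
\toprule
Scenario & Optimums & Cheby.\ dist. & Computation\\
\midrule
MIX-SUB & stable lotteries & $\le1$ & NP-hard \cite{KNS}\\
DIV-SUB & one profile \cite{Fuj} & $0$ & $\tO(m^{3/2}+nm+n^2)$ queries\\
MIX-ADD, $k$ types & stable lotteries & $\le1$ & polynomial for fixed $k$\\
\bottomrule
\end{tabular}
\caption{The three scenarios under symmetric SPD criteria.}\label{tab}
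\end{table}

\paragraph{Related work.}
The structure of the two pure cases is known. For divisible items it follows from Fujishige's lexicographically optimal base \cite{Fuj}. For indivisible items see \cite{BEF,BCIZ} and the theory of Frank and Murota \cite{FM1}. Frank and Murota \cite{FM2} also show that the discrete optimums are roundings of the continuous one, and that the latter is a convex combination of them. Halpern et al.\ \cite{HPPS} obtain such a lottery for binary additive valuations.

The closest work to (a) and (c) is by Kawase, Nishimura and Sumita \cite{KNS}. They prove floor and ceiling bounds for symmetric strictly convex criteria over the Minkowski sum of an M-convex set and an integral base polyhedron, which covers MIX-ADD. They also show that MIX-ADD is NP-hard, and polynomial when the divisible items have a single type. Result (c) extends this algorithmic result to any fixed number of types. In MIX-SUB a divisible item can substitute for an indivisible one, and the feasible profiles need not form such a Minkowski sum (Remark~\ref{rem:sum}). Agent-dependent divisibility was introduced by Bei, Liu and Lu \cite{BLL}.

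We know of no published query bound for DIV-SUB, so we compare (b) with general methods, for $n\le m$. Making up to $n$ copies of each item, as in the classical approach to principal partitions \cite{NV}, and running \cite{Terao} costs $\tO((nm)^{3/2})$ queries per tested value. A cutting plane method \cite{LSW} takes $\tO(n)$ iterations in the space of agents, each solving a matroid partition problem, or $\tO(m)$ iterations in the space of items, each asking all agents for bundles. The standard estimates for these routes are no better than $\min\{nm^{3/2},m^2\}$. Our bound saves a factor $\min\{n,m/n\}$, up to logarithms. For additive valuations, parametric and convex flow algorithms \cite{CKLPPS,GGT} already beat the running times of \cite{ZJLC}, and we claim no improvement over them.

Our algorithm uses the augmenting paths of matroid partition \cite{Sch}, which are also the basis of Yankee Swap \cite{VZ}, and the binary search for exchanges of \cite{CLSSW,Ngu}. Locating a rational number in the Stern--Brocot tree is classical \cite{GKP}. What we add is that the \emph{solutions} at two neighbouring fractions can be summed, and that all the resulting repairs together cost less than one augmentation per agent.

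\section{Preliminaries}
Let $[n]$ be the agents and $E$ the set of $m\ge2$ items. We write $h(A)=\sum_{i\in A}h_i$, $\bar A=[n]\setminus A$, and $e_i$ for a unit vector. The notation $\tO$ hides factors polylogarithmic in $n+m$.

A binary submodular (\textbf{0/1-sub}) valuation $v_i$ is the rank function of a matroid $M_i$ on $E$. A binary additive (\textbf{0/1-add}) valuation counts the items that the agent likes. A \emph{value query} returns $v_i(S)$ for one agent $i$ and one set $S$. For the standard facts on matroids and polymatroids used below, see \cite[Chs.~39--44]{Sch}.

\begin{definition}[Allocations]
An \emph{allocation} is a matrix $x\in[0,1]^{[n]\times E}$ with column sums at most $1$. It is \emph{clean} if $x_i(S)\le v_i(S)$ for all $i$ and $S\subseteq E$. The \emph{profile} $h$ of a clean allocation is given by $h_i=x_i(E)$. A \emph{divisibility pattern} declares some pairs $(i,o)$ \emph{rigid}, and $x$ is \emph{feasible} if $x_{io}\in\{0,1\}$ for every rigid pair.
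\end{definition}

The utility of an arbitrary row $x_i$ is the largest sum $z(E)$ of a clean row $z\le x_i$. This is the best average value the agent can obtain by using each item $o$ for at most a fraction $x_{io}$ of the time. It equals $v_i$ on whole bundles, and for 0/1-add valuations it is the usual linear utility.

All maximal clean rows below $x_i$ have the same sum. One of them extends a basis of the rigid items held by $i$, and it is integral on her rigid pairs. So every feasible allocation can be made clean and kept feasible without changing any utility. \emph{From now on allocations are clean.} We denote integral allocations by $\chi$ and identify their rows with bundles. A \emph{lottery} is a convex combination.

\begin{definition}[SPD criteria]
A \emph{progressive transfer} changes $h$ into $h+\delta(e_b-e_a)$, where $0<\delta<h_a-h_b$. A \emph{criterion} $f$ maps nonnegative vectors to a totally ordered set. It is \emph{SPD} if every progressive transfer strictly decreases it, and \emph{symmetric} if it is invariant under permutations. An allocation is \emph{max-USW} if it maximizes $h([n])$. An \emph{optimum} of $f$ minimizes $f$ over the feasible max-USW allocations.
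\end{definition}

We collect some known facts in the form needed later. For $A\subseteq[n]$ and $F\subseteq E$, put
\[
g(A,F)=|E\setminus F|+\sum_{i\in A}v_i(F),\qquad \rho(A)=\min_F g(A,F).
\]
Call $F$ a \emph{witness} of $A$ if it attains the minimum. Since each $v_i$ is monotone and submodular,
\[
g(A,F)+g(A',F')\ge g(A\cup A',F\cap F')+g(A\cap A',F\cup F').
\]
Hence $\rho$ is submodular, every $A$ has a smallest and a largest witness, and both witnesses shrink or stay equal as $A$ grows.

Let $\PP=\{h\ge0: h(A)\le\rho(A)\text{ for all }A\}$, an integral polymatroid. Every profile satisfies $h(A)\le g(A,F)$, so it lies in $\PP$. Conversely, the matroid union theorem, applied to the truncations of $M_i$ to rank $h_i$, shows that each integer point $h\in\PP$ is the profile of an integral allocation. Therefore the profiles are exactly the points of $\PP$, and the maximum USW is $\rho([n])$ under every pattern.

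A set $A$ is \emph{tight} for $h\in\PP$ if $h(A)=\rho(A)$. Tight sets are closed under union and intersection. If $A$ is tight for the profile of $x$ and $F$ is a witness of $A$, then $h(A)=g(A,F)$ forces
\begin{equation}\label{eq:tight}
\begin{gathered}
x_i(F)=v_i(F)\text{ for all }i\in A,\text{ and}\\
\text{every item outside $F$ is wholly allocated to $A$.}
\end{gathered}
\end{equation}

By Fujishige's theorem \cite{Fuj}, there is a unique $h^*\in\PP$ for which all the sets $\{i:h^*_i\le\tau\}$, $\tau\in\mathbb R$, are tight. The agents sharing one value of $h^*$ have an integer total, so every $h^*_i$ is a fraction with denominator at most $n$. For $\tau\ge0$, define the \emph{capped welfare}
\[
W_\tau(h)=\sum_i\min\{\tau,h_i\},\qquad W^*_\tau=W_\tau(h^*).
\]
We also apply $W_\tau$ to allocations, through their profiles.

\begin{lemma}\label{lem:cap}
For $h\in\PP$ and $\tau\ge0$ we have $W_\tau(h)\le W^*_\tau$. Suppose equality holds, and let $C$ be $\{i:h^*_i<\tau\}$ or $\{i:h^*_i\le\tau\}$. Then $C$ is tight for $h$, $h_i\le\tau$ on $C$, and $h_i\ge\tau$ on $\bar C$.
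\end{lemma}
\begin{proof}
All claims follow from $W_\tau(h)\le h(C)+\tau|\bar C|\le\rho(C)+\tau|\bar C|=W^*_\tau$. \qed
\end{proof}

\begin{lemma}\label{lem:round}
An allocation $x$ with profile $h$ is a lottery $\sum_k\alpha_k\chi^k$, with all $\alpha_k>0$, over integral allocations that satisfy $\lfloor h_i\rfloor\le|\chi^k_i|\le\lceil h_i\rceil$. Each $\chi^k$ agrees with $x$ on the integral entries of $x$, and is max-USW if $x$ is. For every integer $\tau\ge 0$, $W_\tau(h)=\sum_k\alpha_kW_\tau(\chi^k)$.
\end{lemma}
\begin{proof}
For each $i$, add a new item that is a coloop for $i$ and a loop for the others. Truncate her matroid to rank $\lceil h_i\rceil$, and give her the share $\lceil h_i\rceil-h_i$ of the new item. The result is an allocation of the enlarged instance.

Allocations form the intersection of two matroid polytopes on the agent--item pairs, which is integral by Edmonds' theorem. So the enlarged allocation is a lottery over integral ones. Each of them gives agent $i$ exactly $\lceil h_i\rceil$ items, as this is both the average and an upper bound. At most one of these items is new, and none is new if $h_i$ is an integer. Deleting the new items gives the lottery.

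The other claims follow by averaging, since $\min\{\tau,\cdot\}$ is affine between consecutive integers. \qed
\end{proof}

\section{Mixed items and agents with 0/1-sub valuations}

\begin{definition}[Stable allocations]
An integral max-USW allocation with profile $h$ is \emph{stable} if there are no agents $a,b$ with $h_a\ge h_b+2$ and $h-e_a+e_b\in\PP$.
\end{definition}

For 0/1-add valuations this is the notion of \cite{ZJLC}. It does not depend on the divisibility pattern. We first show that a transfer across a level $\tau$ can be confined to the pairs on which two given allocations differ.

\begin{lemma}\label{lem:between}
Let $\chi,\chi'$ be integral max-USW allocations, let $h$ be the profile of $\chi$, and suppose $W_\tau(\chi)<W_\tau(\chi')$ for an integer $\tau\ge0$. Then there are agents $a,b$ with $h_a>\tau>h_b$, and an integral allocation $\chi''$ with profile $h-e_a+e_b$, such that
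\[
\chi_i\cap\chi'_i\subseteq\chi''_i\subseteq\chi_i\cup\chi'_i\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
First ignore the inclusions. For each $b$ with $h_b<\tau$, let $A_b$ be the smallest tight set containing $b$; it exists because $[n]$ is tight. The union $A$ of these sets is tight. If $h\le\tau$ on $A$, then
\[
W_\tau(h)=\rho(A)+\tau|\bar A|\ge W_\tau(\chi'),
\]
a contradiction. So some $A_b$ contains an agent $a$ with $h_a>\tau$. Every set that contains $b$ but not $a$ has slack at least $1$. Hence $h-e_a+e_b\in\PP$, and this vector is the profile of an integral allocation.

To obtain the inclusions, apply this argument to a modified instance. Let $K_i=\chi_i\cap\chi'_i$. Replace $M_i$ by the direct sum of the free matroid on $K_i$ and the restriction of $M_i/K_i$ to $\chi_i\triangle\chi'_i$, with all other items as loops. Independent sets of the new matroid are independent in $M_i$ and lie in $\chi_i\cup\chi'_i$. Both $\chi$ and $\chi'$ remain clean and max-USW. An item of $K_i$ is now a coloop for $i$ and a loop for everyone else, so every max-USW allocation gives it to $i$. \qed
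\end{proof}

\begin{lemma}\label{lem:stable}
A max-USW allocation with profile $h$ is a lottery over stable allocations if and only if
\begin{equation}\label{eq:all}
W_\tau(h)=W^*_\tau\quad\text{for every integer }\tau\ge0.
\end{equation}
In particular, stable allocations exist.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:cap} and~\ref{lem:round}, an allocation satisfying \eqref{eq:all} is a lottery over integral allocations satisfying \eqref{eq:all}. The converse follows from the concavity of $W_\tau$ and Lemma~\ref{lem:cap}. Taking an allocation with profile $h^*$, we see that some integral max-USW allocation $\chi'$ satisfies \eqref{eq:all}.

It remains to show that an integral max-USW allocation is stable exactly when it satisfies \eqref{eq:all}. If it violates \eqref{eq:all}, then Lemma~\ref{lem:between}, applied with $\chi'$, shows that it is not stable. If it is not stable, then the transfer from $a$ to $b$ increases $W_\tau$ for $\tau=h_b+1$, so \eqref{eq:all} fails. \qed
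\end{proof}

To improve a mixed allocation, we decompose it and improve its components. The improved components must again agree on every rigid pair, or their average is infeasible. We enforce this agreement by moving all of them towards one closest target.

\begin{theorem}\label{thm:main}
Let the valuations be 0/1-sub and let $f$ be an SPD criterion.
\begin{enumerate}
\item Under any divisibility pattern, every optimum of $f$ is a lottery over stable allocations, and its profile satisfies $\lfloor h^*_i\rfloor\le h_i\le\lceil h^*_i\rceil$ for all $i$.
\item Let $f$ also be symmetric. If all pairs are rigid, its optimums are exactly the stable allocations. If no pair is rigid, they are exactly the allocations with profile $h^*$.
\end{enumerate}
\end{theorem}

Claim 2 is known \cite{BCIZ,FM1,Fuj}. We include it to show how the consistency theorems of \cite{ZJLC} arise at the two extremes.

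\begin{proof}
1. Let $x$ be an optimum with profile $h$, and suppose $W_\tau(h)<W^*_\tau$ for some integer $\tau$. Write $x=\sum_k\alpha_k\chi^k$ as in Lemma~\ref{lem:round}, and let $V=\min_kW_\tau(\chi^k)$. Then $V<W^*_\tau$, so by Lemma~\ref{lem:stable} some integral max-USW allocation has $W_\tau>V$. Among all such allocations, choose $\chi'$ to differ from $x$ on as few rigid pairs as possible.

For every $k$ with $W_\tau(\chi^k)=V$, apply Lemma~\ref{lem:between} to $\chi^k$ and $\chi'$, and call the result $\tilde\chi^k$. For the other indices put $\tilde\chi^k=\chi^k$.

We claim that every $\tilde\chi^k$ agrees with $\chi'$ on all rigid pairs.
\begin{itemize}
\item A modified component is max-USW and has $W_\tau=V+1$. Since $\chi^k$ agrees with $x$ on rigid pairs, the inclusions of Lemma~\ref{lem:between} show that $\tilde\chi^k$ differs from $x$ only on rigid pairs where $\chi'$ does. By the choice of $\chi'$, it differs from $x$ on all of them.
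\item If some component is unmodified, it has $W_\tau>V$ and agrees with $x$ on all rigid pairs. By the choice of $\chi'$, so does $\chi'$.
\end{itemize}
Thus $\tilde x=\sum_k\alpha_k\tilde\chi^k$ is feasible and max-USW. Let $\tilde h$ be its profile.

If $h_i\le\tau$, then $|\chi^k_i|\le\tau$ for all $k$. So agent $i$ loses in no component and stays at most $\tau$ in each, which gives $h_i\le\tilde h_i\le\tau$. In the same way, $h_i\ge\tau$ gives $h_i\ge\tilde h_i\ge\tau$. At least one component was modified, and the agent who gains in it loses in no other, so $\tilde h\ne h$.

Since the two profiles have equal sums, $\tilde h$ arises from $h$ by finitely many transfers from agents above $\tau$ to agents below $\tau$, with no agent passing $\tau$. These transfers are progressive. Hence $f(\tilde h)<f(h)$, a contradiction.

So $h$ satisfies \eqref{eq:all}, and Lemma~\ref{lem:stable} gives the lottery. The bounds follow from Lemma~\ref{lem:cap} with $\tau=\lfloor h^*_i\rfloor$ and $\tau=\lceil h^*_i\rceil$.

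\smallskip
2. If all pairs are rigid, an optimum exists, and it is stable by Claim 1. For an integer vector, $W_\tau-W_{\tau-1}$ counts the entries that are at least $\tau$. By \eqref{eq:all}, all stable profiles are therefore permutations of one another, so all are optimal.

Suppose no pair is rigid, and let $h\ne h^*$ be a max-USW profile. By Lemma~\ref{lem:cap}, $W_\tau(h)\le W_\tau(h^*)$ for all $\tau$, and the inequality is strict at $\tau=h^*_i$ whenever $h_i\ne h^*_i$. So $h$ majorizes $h^*$ and is not a permutation of it. By the Hardy--Littlewood--P\'olya lemma \cite[2.B.1]{MOA}, a nonempty sequence of progressive transfers leads from $h$ to a permutation of $h^*$. Hence $f(h^*)<f(h)$. \qed
\end{proof}

\begin{remark}\label{rem:sum}
Any two optimums, even for different criteria and patterns, have profiles at Chebyshev distance at most $1$. One indivisible item liked by two agents shows that this is sharp.

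Theorem~\ref{thm:main} goes beyond the domains of \cite{KNS} even when the agents agree on divisibility. Let agent $1$ like only an indivisible item, let agents $2,3$ like only a divisible item, and let agent $4$ value every nonempty bundle at $1$. The feasible max-USW profiles form a triangle with $h_1=1$ and a segment with $h_1=0$. This is not a union of finitely many translates of one convex set.
\end{remark}

\subsection{Layer partition of agents and items}

The \emph{agent layers} $L_1,\dots,L_s$ are the nonempty sets of the forms $\{i:h^*_i=d\}$ and $\{i:d-1<h^*_i<d\}$, for integers $d$, in increasing order of $h^*$. Let $C_j=L_1\cup\dots\cup L_j$, and let $B_j$ be the smallest witness of $C_j$. Then $E=B_0\supseteq B_1\supseteq\dots\supseteq B_s$. The \emph{item layers} are the sets $B_{j-1}\setminus B_j$.

\begin{corollary}\label{cor:layers}
For 0/1-sub valuations, every optimum of an SPD criterion, under any pattern, has the following properties.
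\begin{enumerate}
\item The total utility of $L_j$ is $h^*(L_j)$.
\item The items of layer $j$ are wholly allocated to $C_j$.
\item Each agent $i\in C_{j-1}$ receives exactly $v_i(B_{j-1})-v_i(B_j)$ from item layer $j$. Each agent $i$ receives exactly $v_i(B_s)$ from $B_s$.
\end{enumerate}
For 0/1-add valuations, every liked item goes wholly to the lowest agent layer in which someone likes it.
\end{corollary}
\begin{proof}
By \eqref{eq:all} and Lemma~\ref{lem:cap}, every $C_j$ is tight. Now apply \eqref{eq:tight}. In the additive case, $B_j$ is the set of items that nobody in $C_j$ likes. \qed
\end{proof}

As noted in \cite{ZJLC}, items need not stay within their own layer under 0/1-sub valuations. Claim 3 says that the amounts which leave a layer are the same in all optimums.

\section{Divisible items and agents with 0/1-sub valuations}

\begin{theorem}\label{thm:div}
Let the valuations be 0/1-sub and let no pair be rigid. An allocation with profile $h^*$, hence an optimum of every symmetric SPD criterion, can be computed deterministically in polynomial time
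\begin{enumerate}
\item with $O(n^2+nm\log m)$ value queries, if a stable allocation is given;
\item with $\tO(m^{3/2}+nm+n^2)$ value queries from scratch.
\end{enumerate}
\end{theorem}

The output is the matrix of shares. Decomposing it into a lottery is not included in these bounds. We work with the following representation.

\begin{definition}[$q$-allocations]
A \emph{$q$-allocation} gives each agent $i$ a list of $q$ independent sets of $M_i$, her \emph{bundles}, so that every item lies in at most $q$ of the $nq$ bundles. An item that lies in fewer than $q$ bundles is \emph{spare}. We write $G_i$ for the total size of the bundles of $i$.
\end{definition}

Averaging each agent's bundles gives an allocation with profile $G/q$. Tightness refers to this profile.

\subsection{An augmentation whose query cost does not depend on $q$}

\begin{lemma}\label{lem:search}
Given a $q$-allocation and $U\subseteq[n]$, a procedure $\Search(U)$ uses $O(n+m\log m)$ value queries and either
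\begin{enumerate}[label=(\roman*)]
\item \emph{augments}: it returns a $q$-allocation with totals $G+e_u$ for some $u\in U$; or
\item \emph{fails}: it returns the smallest tight set $A\supseteq U$ and the largest witness of $A$.
\end{enumerate}
Its running time is polynomial in $n,m,q$.
\end{lemma}
\begin{proof}
\emph{Exploration.} We discover items one at a time. Let $F$ be the set of undiscovered items, initially $E$. Let $A$ consist of $U$ and all agents holding a discovered item. Agent $i$ is \emph{settled} if each of her bundles $I$ satisfies $|I\cap F|=v_i(F)$.

While some $i\in A$ is unsettled, take one of her bundles $I$ with $|I\cap F|<v_i(F)$. Find $o\in F\setminus I$ such that $(I\cap F)+o$ is independent. This takes $O(\log m)$ queries: order $F\setminus I$ and search for the shortest prefix that raises the rank of $I\cap F$. Declare $o$ discovered, and \emph{tag} it with this bundle of $i$. Stop if $o$ is spare.

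\smallskip
\emph{Cost of the tests.} If the numbers $|I\cap F|$ differ among the bundles of $i$, she is unsettled, and a bundle with the smallest number can be used. Otherwise let $c$ be their common value. If she was found settled earlier with the same $c$, she is still settled, because $F$ has only shrunk. In the remaining case we query $v_i(F)$.

Such a query either leads to a discovery, or finds $i$ settled with a new integer $c\in[0,G_i/q]$. So there are at most $m+\sum_i(G_i/q+1)\le2m+n$ of these queries.

\smallskip
\emph{Failure.} Suppose all of $A$ is settled and no discovered item is spare. Every discovered item then lies in $q$ bundles, all belonging to $A$. Hence $G(A)=q\,g(A,F)$, so $A$ is tight and $F$ is a witness of it.

Let $A'\supseteq U$ be any tight set, with any witness $F'$. We show that $A\subseteq A'$ and $F'\subseteq F$ throughout the exploration. Suppose this holds just before $o$ is discovered through a bundle $I$. By \eqref{eq:tight}, $I\cap F'$ spans $F'$, whereas $I\cap F$ does not span $o$. So $o\notin F'$, and by \eqref{eq:tight} all holders of $o$ lie in $A'$. This proves (ii).

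\smallskip
\emph{Augmentation.} Suppose a spare item is discovered. Starting with this item, we plan a sequence of changes, always referring to the original bundles. Let the current item $o$ be tagged with a bundle $I$ of agent $i$.
\begin{itemize}
\item If $I+o$ is dependent, let $o'$ be the earliest discovered item of its circuit. By the choice of $o$, the item $o'$ was discovered before $o$. It is found by binary search for the shortest prefix of the discovery order whose removal makes $I+o$ independent. Plan to \emph{swap} $o'$ for $o$ in $I$, and continue with $o'$.
\item If $I+o$ is independent, plan to \emph{add} $o$ to $I$. If $i\in U$, finish. Otherwise let $o'$ be the earliest discovered item held by $i$. It brought $i$ into $A$, so it precedes every item tagged with a bundle of $i$. Plan to \emph{remove} $o'$ from one of her bundles, and continue with $o'$.
\end{itemize}
Discovery times strictly decrease, so the plan ends within $m$ steps, with an addition for some $u\in U$. The spare item gains one occurrence, and every other item keeps its number of occurrences. The totals become $G+e_u$.

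It remains to check independence. Let the swaps planned in a bundle $I$ insert $o_1,\dots,o_t$ and delete $o'_1,\dots,o'_t$, in the order of planning. For $l>j$, the item $o'_l$ was discovered before $o'_j$, so it is not in the circuit of $I+o_j$. Perform the swaps in the order $t,\dots,1$. Each swap then leaves the circuits of the remaining swaps intact, and so preserves independence and span.

At most one addition is planned for each agent, since no later item of the plan is tagged with one of her bundles. The added item lies outside the unchanged span. Finally, removals preserve independence. \qed
\end{proof}

\subsection{Adding solutions along the Stern--Brocot tree \& a proof of Claim~1}

Let $\mu=p/q\ge0$ be in lowest terms. By Lemma~\ref{lem:cap}, a $q$-allocation with all $G_i\le p$ has $G([n])\le qW^*_\mu$. Call it a \emph{$\mu$-solution} if equality holds. To \emph{complete} a $q$-allocation with all $G_i\le p$, we call $\Search(\{i:G_i<p\})$ repeatedly until it fails.

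\begin{lemma}\label{lem:complete}
Completion ends with a $\mu$-solution. Its last search returns the set $\{i:h^*_i<\mu\}$ and the largest witness of this set.
\end{lemma}
\begin{proof}
Let $A$ be the returned set. It is tight, and $G_i=p$ outside it. So
\[
W^*_\mu\ge G([n])/q=\rho(A)+\mu|\bar A|\ge h^*(A)+\mu|\bar A|\ge W^*_\mu .
\]
Equality holds throughout, and the last equality implies $A\supseteq\{i:h^*_i<\mu\}$. By Lemma~\ref{lem:cap}, the latter set is tight and contains every agent with $G_i<p$. Since $A$ is the smallest such set, the two coincide. \qed
\end{proof}

Fractions $a/b<c/d$ are \emph{neighbours} if $bc-ad=1$. Their \emph{mediant} $\mu=(a+c)/(b+d)$ lies between them, is in lowest terms, and is a neighbour of both. Given solutions for two neighbours, the procedure $\Refine(a/b,c/d)$ does the following.
\begin{enumerate}
\item Concatenate each agent's two lists of bundles. This gives a $(b+d)$-allocation with all $G_i\le a+c$.
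\item Complete it to a $\mu$-solution and record the result.
\item If Step 2 augmented at least once, call $\Refine(a/b,\mu)$ and $\Refine(\mu,c/d)$.
\end{enumerate}

\begin{lemma}\label{lem:euclid}
Run $\Refine(\tau,\tau+1)$ for finitely many distinct integers $\tau\ge0$. Then fewer than $n$ augmentations are made in total. Every value $h^*_i$ in one of the open intervals $(\tau,\tau+1)$ occurs as a mediant, and all denominators that occur are at most $2n$.
\end{lemma}
\begin{proof}
The call on $(a/b,c/d)$ makes exactly $(b+d)W^*_\mu-bW^*_{a/b}-dW^*_{c/d}$ augmentations. An agent with $h^*_i=\lambda$ contributes
\[
\min\{a+c,(b+d)\lambda\}-\min\{a,b\lambda\}-\min\{c,d\lambda\}
\]
to this number. The contribution is zero unless $a/b<\lambda<c/d$. In that case it equals $\min\{\alpha,\beta\}>0$, where
\[
\alpha=b\lambda-a,\qquad\beta=c-d\lambda .
\]
So a call recurses exactly when its open interval contains a value of $h^*$.

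Follow the calls whose open intervals contain $\lambda$. In the first one, $\alpha+\beta=1$. If $\alpha<\beta$, then $\lambda<\mu$ and the next pair is $(\alpha,\beta-\alpha)$. If $\alpha>\beta$, the next pair is $(\alpha-\beta,\beta)$. If $\alpha=\beta$, then $\lambda=\mu$ and the sequence ends. This is the subtractive Euclidean algorithm, and it terminates because $\lambda$ is rational.

Each contribution but the last equals the decrease in $\alpha+\beta$, and the last is half of what remains. So the agent contributes less than $1$ over the entire run.

Finally, let $q\le n$ be the denominator of $\lambda$. Both $\alpha$ and $\beta$ are positive multiples of $1/q$, and $d\alpha+b\beta=1$. Hence $b+d\le q\le n$ in every call that recurses, and $b+d\le2n$ in every call. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:div}, Claim 1]
Let $H$ be the profile of the given stable allocation. By \eqref{eq:all}, cutting each bundle down to at most $\tau$ items gives a $\tau$-solution for any integer $\tau\ge0$. Record this solution for every nonnegative $\tau$ in $\bigcup_i\{H_i-1,H_i,H_i+1\}$, and run the failing search of Lemma~\ref{lem:complete} on it. Then call $\Refine(\tau,\tau+1)$ for each pair of recorded integers $\tau,\tau+1$.

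Since $|H_i-h^*_i|<1$, Lemma~\ref{lem:euclid} shows that every $h^*_i$ gets recorded. Fewer than $n$ searches augment, so fewer than $n$ calls recurse. There are thus $O(n)$ calls and $O(n)$ searches, which use $O(n^2+nm\log m)$ queries.

We now assemble the answer without further queries. Let $\mu_0<\dots<\mu_r$ be the recorded fractions, and let $x^l$ be the allocation obtained by averaging the $\mu_l$-solution. By Lemma~\ref{lem:complete}, we know $A_l=\{i:h^*_i<\mu_l\}$ and its largest witness $F_l$. As $A_0=\emptyset$, we have $E=F_0\supseteq\dots\supseteq F_r$. Put $F_{r+1}=\emptyset$ and $E_l=F_l\setminus F_{l+1}$, and output
\[
x_{io}=x^l_{io}\qquad\text{for }o\in E_l.
\]
The column sums of $x$ are at most $1$.

For $l<r$ we have $A_{l+1}=\{i:h^*_i\le\mu_l\}$. By Lemma~\ref{lem:cap}, $A_l$ is tight for $x^l$, and so is $A_{l+1}$ when $l<r$. Fix an agent $i$ with $h^*_i=\mu_j$. Lemma~\ref{lem:cap} also gives $x^j_i(E)=\mu_j$. Applying \eqref{eq:tight}, we obtain
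\begin{align*}
x^l_i(E_l)&=0\quad(l<j), & x^l_i(F_{l+1})&=v_i(F_{l+1})\quad(l\ge j),\\
x^j_i(F_j)&=\mu_j, & x^l_i(F_l)&=v_i(F_l)\quad(l>j).
\end{align*}
Therefore
\[
x_i(E)=\mu_j-v_i(F_{j+1})+\sum_{l>j}\bigl(v_i(F_l)-v_i(F_{l+1})\bigr)=h^*_i.
\]
For $S\subseteq E$ and $l\ge j$, cleanness of $x^l$ and submodularity give
\[
x_i(S\cap E_l)\le v_i\bigl((S\cap E_l)\cup F_{l+1}\bigr)-v_i(F_{l+1})\le v_i(S\cap F_l)-v_i(S\cap F_{l+1}).
\]
Summing over $l\ge j$ yields $x_i(S)\le v_i(S)$. So $x$ is clean and has profile $h^*$. \qed
\end{proof}

\begin{remark}
For 0/1-add valuations, a $q$-allocation can be stored as an integer matrix, and $\Search$ is a graph search taking $O(mn)$ time. Together with the algorithm of \cite{ZJLC} for indivisible items, this replaces their $O(m^2n^5)$ bound by $O(m^2n+mn^2)$.
\end{remark}

\subsection{Finding the initial stable allocation \& a proof of Claim~2}

Terao \cite[Theorem~1.3]{Terao} gives a deterministic algorithm that, for $n$ matroids on $m$ common elements, finds disjoint independent sets of maximum total size with $\tO((n+m)\sqrt m)$ rank queries. We combine it with a standard decomposition, in the manner of \cite{GGT,Gro}.

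\begin{proof}[of Theorem~\ref{thm:div}, Claim 2]
For an integer $0\le\tau\le m+1$, let $K_\tau$ be the largest minimizer of the submodular function
\[
\psi_\tau(F)=|E\setminus F|+\sum_i\min\{\tau,v_i(F)\}.
\]
Write $K=K_\tau$ and $K'=K_{\tau+1}$. Since $\psi_{\tau+1}-\psi_\tau$ is nondecreasing in $F$,
\[
\psi_\tau(K\cup K')-\psi_\tau(K)\le\psi_\tau(K')-\psi_\tau(K\cap K')\le\psi_{\tau+1}(K')-\psi_{\tau+1}(K\cap K')\le0 .
\]
Hence $K_{\tau+1}\subseteq K_\tau$. Also $K_0=E$, and we put $K_{m+2}=\emptyset$.

We compute this chain by bisection. Suppose $K_{\tau_1}$ and $K_{\tau_2}$ are known, and let $\tau$ be the middle index. If the two sets are equal, so are all sets between them. Otherwise consider, on the $m'\ge1$ items of $K_{\tau_1}\setminus K_{\tau_2}$, the matroid rank functions
\[
S\mapsto\min\{\tau,v_i(S\cup K_{\tau_2})\}-\min\{\tau,v_i(K_{\tau_2})\}.
\]
Run Terao's algorithm on this instance, and then $\Search([n])$ with $q=1$. The search fails, and the largest witness it returns is $K_\tau\setminus K_{\tau_2}$. This costs $\tO((n+m')\sqrt{m'})$ queries. At each of the $O(\log m)$ depths the item sets are disjoint, so the total is $\tO(nm+m^{3/2})$.

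For a fixed $\tau$, let $A=\{i:v_i(K_\tau)<\tau\}$, and let $F$ be a witness of $C=\{i:h^*_i<\tau\}$. Then
\[
h^*(A)+\tau|\bar A|\le\psi_\tau(K_\tau)\le\psi_\tau(F)\le\rho(C)+\tau|\bar C|=W^*_\tau .
\]
This forces $h^*\le\tau$ on $A$ and $h^*\ge\tau$ on $\bar A$. With $O(nm)$ queries, find for each $i$ the largest $\ell_i$ such that $v_i(K_{\ell_i})\ge\ell_i$. It satisfies $\ell_i\le h^*_i\le\ell_i+1$. In particular $\ell\in\PP$, so Terao's algorithm on the truncations to rank $\ell_i$ gives an integral allocation with profile $\ell$.

Now call $\Search(\{i\})$ once for each agent, in nondecreasing order of $\ell_i$, and let $H$ be the final profile. Fix an integer $\tau\ge0$ and let $D=\{i:\ell_i<\tau\}$. Consider the moment when all of $D$ has been processed. Each agent of $D$ has gained an item or lies in a tight set. So the current profile is maximal among the points of $\PP$ below $\ell+\sum_{i\in D}e_i$. In a polymatroid, such a point has the largest sum among the points below that bound.

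The vector equal to $h^*$ on $D$ and to $\ell$ elsewhere is one of these points. Hence $H(D)\ge h^*(D)$. As $H\le\tau$ on $D$ and $H\ge\tau$ on $\bar D$,
\[
W_\tau(H)=H(D)+\tau|\bar D|\ge h^*(D)+\tau|\bar D|\ge W^*_\tau .
\]
For large $\tau$ this shows that the allocation is max-USW, and then it is stable by Lemma~\ref{lem:stable}. Claim 1 finishes the proof. \qed
\end{proof}

\section{Mixed items and agents with 0/1-add valuations}

In MIX-ADD, a single allocation need not be optimal for all criteria \cite{KNS,ZJLC}. The layers show that a short list can take its place. The \emph{type} of an item is the set of agents who like it.

\begin{theorem}\label{thm:list}
In MIX-ADD, suppose the divisible items have at most $k$ types. In time $((m+1)(n+1))^{k2^k}\cdot\mathrm{poly}(m,n)$ one can compute a list of feasible max-USW allocations that contains an optimum of every symmetric SPD criterion.
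\end{theorem}
\begin{proof}
Discard the agents who like nothing and the items that nobody likes. Then $h^*>0$.

Any assignment of the indivisible items to agents who like them has a \emph{best completion}: regard each such item as liked only by its owner, and apply Theorem~\ref{thm:div}. By Theorem~\ref{thm:main}, this completion is best for all symmetric SPD criteria at once. There are finitely many assignments, so every such criterion has an optimum.

Compute $h^*$ and the agent layers. Call a layer \emph{wet} if it is the lowest layer in which someone likes a given divisible item, and \emph{dry} if there is no such item. At most $k$ layers are wet. By Corollary~\ref{cor:layers}, only wet layers receive divisible items in an optimum. Let each dry layer be one \emph{group}. Split each wet layer into groups of agents who like the same divisible items. There are at most $k2^k$ wet groups. For a group $J$, let $c_J\ge1$ be the common value of $\lceil h^*_i\rceil$ on $J$.

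Fix a criterion $f$ and an optimum $x$ of $f$, with profile $h$. By Theorem~\ref{thm:main}, $c_J-1\le h_i\le c_J$ on $J$. Let $t_J$ be the number of indivisible items held by $J$, and let $u_J$ be the number of agents of $J$ with $h_i=c_J$. For a dry group these numbers are known: $t_J=h^*(J)$ and $u_J=t_J-(c_J-1)|J|$. For the wet groups we try all possible values.

For each choice, we look for an assignment of all the indivisible items to agents who like them such that, for every group $J$,
\begin{itemize}
\item $J$ receives $t_J$ items, and each of its agents receives at most $c_J$;
\item at most $u_J$ agents of $J$ receive exactly $c_J$ items.
\end{itemize}
This is an integral flow problem. Each item sends one unit to an agent who likes it. Each agent of $J$ has an arc of capacity $c_J-1$ to a sink of demand $t_J$, and an arc of capacity $1$ to an extra node for $J$. That node has an arc of capacity $u_J$ to the same sink. If an assignment exists, we take one and put its best completion on the list.

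For the values coming from $x$, an assignment exists, namely that of $x$. Consider any assignment that the algorithm may find for these values, and let $z_i$ be the number of items it gives to $i$. Within each group, match the values $z_i$ with the values $h_i$, both in decreasing order. The first $u_J$ values of $h$ equal $c_J$. After them, $z\le c_J-1\le h$. So each $z_i$ is at most its matched value.

The shortfalls in $J$ sum to $h(J)-t_J$, which is the amount of divisible items that $J$ holds in $x$. This amount is zero for a dry group. In a wet group all agents like the same divisible items, so the shares can be redistributed to fill the shortfalls exactly. Thus the assignment has a completion whose profile is a permutation of $h$. Its best completion is therefore an optimum of $f$. \qed
\end{proof}

\section*{Summary}

Under binary submodular valuations, the stable allocations govern every divisibility pattern: each SPD optimum is a lottery over them and inherits their layers. For divisible items, an exact optimum is fewer than $n$ augmentations away from any stable allocation. For mixed items with additive valuations and boundedly many divisible types, one list of polynomial size serves all symmetric SPD criteria.

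Two questions are left open. Our query bound is quadratic when $n$ is comparable to $m$, and we do not know whether this is necessary. We also do not know whether Theorem~\ref{thm:list} extends to 0/1-sub valuations with a fixed number of divisible items.

\begin{thebibliography}{99}
\bibitem{BEF} Babaioff, M., Ezra, T., Feige, U.: Fair and truthful mechanisms for dichotomous valuations. In: AAAI (2021)
\bibitem{BLL} Bei, X., Liu, S., Lu, X.: Fair division with subjective divisibility. In: WINE (2023)
\bibitem{BCIZ} Benabbou, N., Chakraborty, M., Igarashi, A., Zick, Y.: Finding fair and efficient allocations for matroid rank valuations. ACM Trans. Econ. Comput. \textbf{9}(4) (2021)
\bibitem{CLSSW} Chakrabarty, D., Lee, Y.T., Sidford, A., Singla, S., Wong, S.C.: Faster matroid intersection. In: FOCS (2019)
\bibitem{CKLPPS} Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: FOCS (2022)
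\bibitem{FM1} Frank, A., Murota, K.: Decreasing minimization on M-convex sets: background and structures. arXiv:2007.09616 (2020)
\bibitem{FM2} Frank, A., Murota, K.: Decreasing minimization on base-polyhedra: relation between discrete and continuous cases. arXiv:2202.06561 (2022)
\bibitem{Fuj} Fujishige, S.: Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res. \textbf{5}(2) (1980)
\bibitem{GGT} Gallo, G., Grigoriadis, M.D., Tarjan, R.E.: A fast parametric maximum flow algorithm and applications. SIAM J. Comput. \textbf{18}(1) (1989)
\bibitem{GKP} Graham, R.L., Knuth, D.E., Patashnik, O.: Concrete Mathematics, 2nd edn. Addison-Wesley (1994)
\bibitem{Gro} Groenevelt, H.: Two algorithms for maximizing a separable concave function over a polymatroid feasible region. Eur. J. Oper. Res. \textbf{54}(2) (1991)
\bibitem{HPPS} Halpern, D., Procaccia, A.D., Psomas, A., Shah, N.: Fair division with binary valuations: one rule to rule them all. In: WINE (2020)
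\bibitem{KNS} Kawase, Y., Nishimura, K., Sumita, H.: Minimizing symmetric convex functions over hybrid of continuous and discrete convex sets. In: ICALP (2024)
\bibitem{LSW} Lee, Y.T., Sidford, A., Wong, S.C.: A faster cutting plane method and its implications for combinatorial and convex optimization. In: FOCS (2015)
\bibitem{MOA} Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer (2011)
\bibitem{NV} Narayanan, H., Vartak, M.N.: An elementary approach to the principal partition of a matroid. Trans. IECE Japan \textbf{E64} (1981)
\bibitem{Ngu} Nguyen, H.L.: A note on Cunningham's algorithm for matroid intersection. arXiv preprint (2019)
\bibitem{Sch} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
\bibitem{Terao} Terao, T.: Faster matroid partition algorithms. In: ICALP (2023). arXiv:2303.05920
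\bibitem{VZ} Viswanathan, V., Zick, Y.: A general framework for fair allocation under matroid rank valuations. In: EC (2023)
\bibitem{ZJLC} Zhu, T., Jin, K., Luo, R., Cao, S.: Optimal allocations under strongly Pigou-Dalton criteria: hidden layer structure \& efficient combinatorial approach. arXiv:2511.00835 (2025)
\end{thebibliography}
\end{document}
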